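# Nonapproximability Thresholds for Average-Reward POMDPs with Non-Negative Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite-horizon average value of a partially observable Markov decision process has no computable constant-factor approximation. For non-negative rewards and time-dependent or history-dependent policies, we determine how large the factor must be before an algorithm exists. With $n$ states and transition probabilities in $\{0,\frac12,1\}$, the threshold is $\Theta(2^n)$. With $n$-bit probabilities it is $2^{n^2-O(n)}$. Approximation in elementary time has a second, doubly exponential threshold. With at most $n$ actions, $n$-bit probabilities and $n$-bit integer rewards, the factor $2^{2^n/n^c}$ is TOWER-hard for a constant $c$, while $2^{n^4 2^n}$ is achievable in exponential time. Both lower bounds are unconditional and hold for unobservable processes.

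## 1. Introduction

A designer who cannot have a good guarantee may still ask for a poor one. Lusena, Goldsmith, and Mundhenk (2001) showed that good guarantees are rarely available for partially observable Markov decision processes (POMDPs). Their strongest negative result, Theorem 6.3, concerns the average reward over an infinite horizon: no algorithm approximates the optimum within a constant factor, however long it runs.

We ask how far that theorem can be improved. Let the factor grow with the number $n$ of states. Is there a rate of growth at which approximation becomes possible? We consider non-negative rewards, because otherwise any factor decides the sign of the value, which is undecidable.

When the performance is the probability of reaching a goal, an exponential factor is easy to achieve by following a shortest path. This argument fails for average performance. Rewards must be earned over and over, and we will see that a positive value can be doubly exponentially small.

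Nevertheless, the threshold is singly exponential. If transition probabilities have $b$ bits, the factor $2^{bn}$ is achievable. For an absolute constant $c$, the factor $2^{b(n-c)}$ is not. For $b=1$ these bounds differ by a constant factor. They apply both to calculating a value and to producing a policy.

The algorithm for the factor $2^{bn}$ is extremely slow, and it has to be. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. A bound is *elementary* if it is at most a fixed number of iterated exponentials. The class TOWER consists of the problems decidable in time $\mathrm{tow}(e)$, with $e$ elementary in the input size. A problem that is hard for TOWER under elementary-time reductions has no elementary-time algorithm (Schmitz, 2016). We show that approximation remains TOWER-hard until the factor is doubly exponential, and we determine the logarithm of this second threshold up to a polynomial factor. Table 1 collects the results.

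| factor | complexity | reference |
|---|---|---|
| constant | uncomputable | Lusena et al. (2001) |
| $2^{b(n-c)}$ | uncomputable | Theorem 4.4 |
| $2^{bn}$ | computable | Theorem 3.3 |
| $2^{2^n/n^c}$ | TOWER-hard | Theorem 5.2 |
| $2^{n^4 2^n}$ | exponential time | Theorem 3.2 |

Table 1: Approximating the time-dependent or history-dependent average value, for non-negative rewards and the size conventions of Section 2.1

### 1.1 Undecidability and Approximations

The constant-factor result rests on work of Madani, Hanks, and Condon (2003). They built on Condon and Lipton (1989), who checked runs of counter machines with the equality test of Freivalds (1981). Gimbert and Oualhadj (2010) amplified small advantages by letting two rare events race against each other. We use all of these ideas.

Padding the known constructions gives the factor $2^{(1-\varepsilon)n}$ for $b=1$. It does not give $2^{n-c}$, because the states that describe the undecidable instance contribute nothing to the gap. Undecidability is also known for automata with a fixed number of states (Blondel & Canterini, 2003), but there the instance is stored in long transition probabilities. In our construction, one chain of states both stores the instance and creates the gap.

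Recent approximation algorithms restrict the process. They assume ergodicity or a Doeblin condition (Chatterjee, Lurie, Saona, & Ziliotto, 2024, 2026), or that the state is sometimes revealed (Asadi, Chatterjee, & Lurie, 2026). For general POMDPs, Chatterjee, Saona, and Ziliotto (2022) proved that finite-memory policies come arbitrarily close to the value. This gives lower estimates that converge to the value, but no rule for when to stop. Our algorithms start from their theorem. We know of no earlier determination of either threshold.

### 1.2 Structure of This Paper

Section 2 contains the definitions, and Section 3 the two algorithms. Section 4 shows that the factor of the slow algorithm is essentially optimal among all algorithms. Section 5 shows that the factor of the exponential-time algorithm is essentially optimal among elementary-time algorithms. One calculation is deferred to Appendix A.

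## 2. Definitions

We use the model of Lusena et al. (2001), with the precision of the probabilities as an additional parameter.

### 2.1 Partially Observable Markov Decision Processes

A POMDP $M=(\mathcal S,s_0,\mathcal A,\mathcal O,t,o,r)$ has finite sets of states, actions and observations, and an initial state $s_0$. In state $s$ the controller sees $o(s)$. Action $a$ then earns the reward $r(s,a)$ and leads to $s'$ with probability $t(s,a,s')$. Every action is applicable in every state. If there is only one observation, $M$ is an *unobservable MDP*.

Throughout, $n=|\mathcal S|\ge2$, there are at most $n$ actions and observations, and rewards are integers in $[0,2^n)$. The process has *precision* $b$ if all transition probabilities are multiples of $2^{-b}$. Here $b=b(n)$ is any fixed computable function with $1\le b(n)\le n$. Lusena et al. take $b=n$. For $b=1$, every transition is deterministic or a fair coin toss.

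### 2.2 Policies and Performances

All policies are deterministic.

- A *time-dependent* policy chooses its action from the time and the current observation.
- A *history-dependent* policy chooses it from all observations so far.
- A *finite-memory* policy has finitely many memory states $m$, one of them initial. It plays an action $a(m)$ and, on seeing the next observation $\omega$, changes its memory to $u(m,\omega)$.

In an unobservable MDP, the first two kinds of policy are both just infinite words over $\mathcal A$.

The *performance* of a policy is
$$\liminf_{T\to\infty}\ \frac1T\,\mathbb E[\text{total reward of the first }T\text{ steps}].$$
The time-dependent or history-dependent *value* $\mathrm{val}(M)$ is the supremum of the performances of policies of that type. We write $\mathrm{val}(s)$ for the history-dependent value with initial state $s$, and $V_T(s)$ for the largest expected total reward in $T$ steps from $s$.

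**Theorem 2.1** *(Rosenberg, Solan, & Vieille, 2002; Venel & Ziliotto, 2016; Chatterjee et al., 2022) In every finite POMDP and for every state $s$, the sequence $V_T(s)/T$ converges to $\mathrm{val}(s)$. Moreover, $\mathrm{val}(s)$ is the supremum of the performances of finite-memory policies started in $s$.*

A finite-memory policy induces a finite Markov chain, so its performance can be calculated exactly by linear algebra.

## 3. Approximability

An algorithm *approximates the value within $F(n)$* if it outputs a rational $v$ with
$$\mathrm{val}(M)/F(n)\ \le\ v\ \le\ \mathrm{val}(M).$$
The $\varepsilon$-approximations of Lusena et al. correspond to $F=1/(1-\varepsilon)$. Our algorithms meet their guarantees for all $n\ge2$. Our lower bounds hold even if the guarantee is required only for sufficiently large $n$.

We begin with two simplifications. First, the time-dependent policies of $M$ are exactly the policies of an unobservable MDP on the same states whose actions are the maps $\mathcal O\to\mathcal A$. In this section it therefore suffices to treat history-dependent policies, provided we allow up to $n^n$ actions. Second, we delete all states that are unreachable from $s_0$.

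Both algorithms work with the value of the best starting state,
$$\rho=\max_{s}\mathrm{val}(s).$$

**Lemma 3.1** *A finite-memory policy with performance $x$ from some state can be converted effectively into one with performance at least $2^{-b(n-1)}x$ from $s_0$. Hence $2^{-b(n-1)}\rho\le \mathrm{val}(M)\le\rho$.*

**Proof** There is a path of at most $n-1$ transitions from $s_0$ to the given state. Play its actions, ignoring the observations, and then start the given policy. The path is followed with probability at least $2^{-b(n-1)}$, and all other trajectories contribute non-negative rewards. The second statement follows from Theorem 2.1. □

The next proof replaces the memory of a policy by a set of possible states. This is a standard technique in the qualitative analysis of POMDPs; see in particular Chatterjee, Chmelík, and Tracol (2016).

**Theorem 3.2** *For POMDPs with non-negative rewards, one can decide in time $2^{O(n\log n)}$ whether the time-dependent or history-dependent value is positive. A positive value is at least $2^{\,n-n^42^n}$. Hence the value can be approximated within $2^{n^42^n}$ in time $2^{O(n\log n)}$.*

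**Proof** A *move* is a triple $(R,a,R')$, where $R$ is a nonempty set of states, $a$ is an action, and $R'\subseteq\mathcal S$ contains all possible successors of $R$ under $a$. The *arcs* of this move are
$$(s,R)\ \longrightarrow\ \bigl(s',\,R'\cap o^{-1}(o(s'))\bigr)\qquad\text{for } s\in R,\ t(s,a,s')>0 .$$
The move is *rewarding* if $r(s,a)>0$ for some $s\in R$. A set of moves is *recurrent* if each of its arcs lies on a cycle of its arcs.

A union of recurrent sets is recurrent. The largest recurrent set $\mathcal E$ is found by repeatedly deleting moves that have an arc on no cycle. There are at most $4^nn^n$ moves, so this takes time $2^{O(n\log n)}$. We show that $\rho>0$ if and only if $\mathcal E$ contains a rewarding move.

Suppose $\rho>0$. By Theorem 2.1, some finite-memory policy has positive performance from some state. We may assume that its memory records the latest observation. The induced Markov chain on pairs $(s,m)$ has a closed irreducible class $C$ containing a pair with $r(s,a(m))>0$. Put $R_m=\{s:(s,m)\in C\}$. Because $C$ is closed, each nonempty $R_m$ gives a move
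$$\Bigl(R_m,\ a(m),\ \bigcup_{\omega}R_{u(m,\omega)}\Bigr).$$
All states in $R_{u(m,\omega)}$ have observation $\omega$. The arcs of these moves are therefore the images of the transitions of $C$ under $(s,m)\mapsto(s,R_m)$, and so they lie on cycles. These moves belong to $\mathcal E$, and one of them is rewarding.

Conversely, suppose $\mathcal E$ contains a move $(R_*,a_*,R'_*)$ with $r(s_*,a_*)>0$ and $s_*\in R_*$. Start the process in $s_*$, and let the controller maintain a set $R$, initially $R_*$. It picks uniformly at random a move $(R,a,R')\in\mathcal E$ with first component $R$ and plays $a$. On seeing $\omega$, it replaces $R$ by $R'\cap o^{-1}(\omega)$.

The pairs $(s,R)$ form a Markov chain whose transitions are the arcs of $\mathcal E$. Every arc lies on a cycle, so a move is always available and the reachable part of the chain is irreducible. It has at most $D=n2^{n-1}$ pairs. Each choice of a move together with one of its arcs from the current pair has probability at least
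$$2^{-n}\cdot n^{-n}\cdot2^{-n}\ \ge\ \eta:=2^{-2n^2}.$$
Some pair has stationary probability at least $1/D$, and so every pair has stationary probability at least $\eta^{D-1}/D$. Since $r(s_*,a_*)\ge1$, the average reward converges almost surely to a constant $x\ge\eta^D/D$.

By Fubini's theorem, we can fix the controller's random numbers so that this convergence still holds almost surely. The result is a deterministic history-dependent policy with performance $x$. Thus $\rho\ge2^{-n^32^n-2n}$, and Lemma 3.1 gives
$$\mathrm{val}(M)\ \ge\ 2^{-n^32^n-2n-n(n-1)}\ \ge\ 2^{\,n-n^42^n}.$$
Since $\mathrm{val}(M)<2^n$, outputting either $0$ or this lower bound achieves the stated factor. □

To reach a singly exponential factor, we estimate $\rho$ from both sides. Finite-horizon optima need not be upper bounds for $\mathrm{val}(M)$, but they become upper bounds after maximizing over the starting state. The same pattern appears in the theory of the joint spectral radius (Berger & Wang, 1992).

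**Theorem 3.3** *For POMDPs with non-negative rewards and precision $b$, an algorithm approximates the time-dependent or history-dependent value within $2^{bn}$. It also outputs a finitely described policy of the same type that achieves this factor.*

**Proof** Use Theorem 3.2 to test whether the value is $0$. If so, output $0$ and any policy.

Otherwise let $u_T=\max_sV_T(s)/T$. Split $jT$ steps into $j$ blocks of length $T$. Conditioned on the past, each block has expected reward at most $Tu_T$. Hence $V_{jT}(s)\le jTu_T$ for all $s$ and $j$. By Theorem 2.1, it follows that $\rho\le u_T$ for every $T$, and also that $u_T\to\rho$.

Enumerate all triples of a horizon $T$, a state $s$ and a finite-memory policy $\pi$. Stop when the performance of $\pi$ from $s$ is at least $u_T/2$. Since $\rho>0$, Theorem 2.1 guarantees that this happens. Lemma 3.1 converts $\pi$ into a finite-memory policy whose performance from $s_0$ is at least
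$$2^{-b(n-1)}\rho/2\ \ge\ 2^{-bn}\,\mathrm{val}(M).$$
Output this policy and its performance. □

## 4. Non-Approximability by Arbitrary Algorithms

Almost all of the loss in Theorem 3.3 comes from walking blindly along one path. We now show that no algorithm can save more than a constant number of steps of that walk.

A *two-counter machine* has a finite control and two non-negative counters. At each step, the control state and the zero tests of the counters determine the next control state and a change of $-1$, $0$ or $1$ to each counter. Applying Minsky's simulation to a universal Turing machine gives the following.

**Theorem 4.1** *(Minsky, 1967) There are a two-counter machine $U$ and an elementary-time map $X\mapsto N_X\ge1$ such that $U$, started with counters $(N_X,0)$, halts if and only if the Turing machine $X$ halts on empty input. The running time of $U$ is then elementary in the size and running time of $X$.*

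Fix $U$, with a non-halting initial control state. We say that *$N$ halts* if $U$ halts from $(N,0)$. This property is undecidable.

An *automaton* is an unobservable MDP with accepting states in place of rewards. Put $p=2^{-b}$. A *$p$-coin* shows heads with probability $p$.

**Lemma 4.2** *For each $N\ge1$ one can construct automata $P$ and $Q$ of precision $b$ over four letters, with $N+c_0$ states in total for an absolute constant $c_0$, whose acceptance probabilities $f$ and $g$ have the following properties.*

1. *Some word $w$ has $f(w)>0$.*
2. *If $N$ does not halt, then $f(w)\le p^Ng(w)$ for every word $w$.*
3. *If $N$ halts, then for every $\delta>0$ some word $w$ has $f(w)>0$ and $g(w)\le\delta f(w)$. Its length is elementary in $N$, $b$, $1/\delta$ and the running time of $U$.*

**Proof** The letters are $\mathtt A,\mathtt B,\mathtt E$ and a blank. The *block* $\mathtt A^x\mathtt B^y\mathtt E$ represents counter values $(x,y)$. Given blocks $(x_0,y_0),\dots,(x_\tau,y_\tau)$, feed their zero tests to the program of $U$. This determines control states $q_0,\dots,q_\tau$ and prescribed counter changes $(\Delta_i,\Delta_i')$. The sequence is a *transcript* if $y_0=0$ and $q_\tau$ is the first halting state.

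A transcript asserts the equations
$$x_{i+1}=x_i+\Delta_i,\qquad y_{i+1}=y_i+\Delta'_i\qquad(0\le i<\tau).$$
It is *correct* if they all hold and $x_0=N$. A correct transcript exists exactly when $N$ halts.

Write the equation for $x_{i+1}$ as $\alpha=\beta$, where
$$\alpha=x_i+\max(\Delta_i,0),\qquad\beta=x_{i+1}+\max(-\Delta_i,0),$$
and treat $y_{i+1}$ in the same way. Each unit of either side belongs to a letter, namely an $\mathtt A$, a $\mathtt B$, or the $\mathtt E$ that closes block $i$. A letter carries at most two units. Each $\mathtt A$ of block $0$ carries exactly one.

A word is *well formed* if it consists of one or more transcripts, with nine blanks inserted after every letter. The well-formed words form a regular language that does not depend on $N$, and their division into transcripts is unique. The blanks let the automata make the tosses below one step at a time.

*The automaton $Q$.* It runs a deterministic test for well-formedness and accepts every word that is not well formed. In parallel, it skips the first transcript and does the following on each later one.

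- It tosses three fair coins, and fails if all show tails.
- For each equation, it chooses a side with a fair coin. It tosses two $p$-coins for each unit of that side, and fails if any shows tails.

A well-formed word is accepted if no failure occurs. The sides for step $i$ are chosen at the first letter of block $i$. At most four choices are stored at any time, and a letter causes at most $3+2+4=9$ tosses. So $Q$ has a constant number of states. It survives a later transcript $\theta$ with probability
$$g_\theta=\frac78\prod_{\text{equations}}\frac{p^{2\alpha}+p^{2\beta}}2 .$$

*The automaton $P$.* On every transcript, including the first, it tosses one $p$-coin for each unit of each side of each equation. It fails if any shows tails, or if $x_0\ne N$. Failure is an absorbing state. So $P$ survives $\theta$ with probability
$$f_\theta=\prod_{\text{equations}}p^{\alpha+\beta}\quad\text{if }x_0=N,\qquad f_\theta=0\quad\text{otherwise.}$$

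The $\mathtt A$'s of block $0$ are read by a chain $\kappa_0,\dots,\kappa_N$, with $\kappa_0$ initial. In $\kappa_i$ with $i<N$, a blank changes nothing, and $\mathtt A$ leads to $\kappa_{i+1}$ with probability $p$. Everything else leads to failure. From $\kappa_N$ on, a finite control independent of $N$ takes over, since it only needs to know that $x_0>0$. It fails if block $0$ contains another $\mathtt A$. At the end of the transcript it enters a separate copy of $\kappa_0$, which ignores blanks and leads into the same state $\kappa_1$.

All states are accepting except the failure state and the original $\kappa_0,\dots,\kappa_{N-1}$. Acceptance requires crossing the chain, so $f(w)\le p^N$ for every word, well formed or not. Also $f(\mathtt A^N)=p^N$, which proves (1).

*Comparison.* For a transcript with $x_0=N$,
$$\frac{g_\theta}{f_\theta}=\frac78\prod_{\text{equations}}\frac{p^{\alpha-\beta}+p^{\beta-\alpha}}2 .$$
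A true equation contributes the factor $1$, and a false one at least $5/4$. Hence $g_\theta=\frac78f_\theta$ for a correct transcript, and $f_\theta\le g_\theta$ for every other transcript.

Suppose $N$ does not halt. If $w$ is not well formed, then $g(w)=1$ and (2) holds. If $w$ consists of $\theta_1,\dots,\theta_j$, then
$$f(w)=f_{\theta_1}\prod_{i\ge2}f_{\theta_i}\ \le\ p^N\prod_{i\ge2}g_{\theta_i}=p^Ng(w).$$

Suppose $N$ halts, and let the correct transcript $\theta$ have $\lambda$ letters. If $w$ consists of $j+1$ copies of $\theta$, then
$$g(w)/f(w)=(7/8)^j/f_\theta\le(7/8)^jp^{-2\lambda}.$$
Taking $j=O(b\lambda+\log(1/\delta))$ proves (3). □

Next we let the two automata race. The process $G_N$ has the states of $P$ and $Q$, an initial state *start*, and absorbing states *win* and *lose*. Its actions are the four letters, which leave *start* unchanged, and a new action $\#$. On $\#$:

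- accepting states of $P$ go to *win*;
- accepting states of $Q$ go to *lose*;
- *start* and the remaining states of $P$ and $Q$ go to the initial state of $P$ or of $Q$, with probability $\frac12$ each.

Let $\mathrm{win}(u)$ be the probability of being in *win* after the word $u$.

**Lemma 4.3** *Some word $u$ has $\mathrm{win}(u)>0$. If $N$ does not halt, then $\mathrm{win}(u)\le p^N$ for all $u$. If $N$ halts, then for every $\delta>0$ some $u$ has $\mathrm{win}(u)\ge1-\delta$, and its length is elementary in $N$, $b$, $1/\delta$ and the running time of $U$.*

**Proof** Let $w_i$ be the word between the $i$th and $(i+1)$st occurrences of $\#$ in $u$. Let $\zeta_i$ be the probability of being outside $\{\textit{win},\textit{lose}\}$ just after the $i$th occurrence. Then
$$\mathrm{win}(u)=\tfrac12\sum_i\zeta_if(w_i),\qquad \Pr[\textit{lose}]=\tfrac12\sum_i\zeta_ig(w_i)\le1 .$$
The first two statements follow from Lemma 4.2.

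For the third, choose $w$ with $f(w)>0$ and $g(w)\le\frac\delta2f(w)$. Put $u=\#(w\#)^J$ with $J=\lceil4/(\delta f(w))\rceil$. The probability of *lose* is at most $\delta/2$. The probability that the race is undecided is at most $(1-f(w)/2)^J\le\delta/2$. The length bound follows from $f(w)\ge p^{|w|}$. □

**Theorem 4.4** *There is a constant $c$, independent of the precision $b$, with the following property. For unobservable MDPs with six actions, rewards in $\{0,1\}$ and precision $b$, no algorithm approximates the value within $2^{b(n-c)}$. Nor can an algorithm output a program for a policy whose performance is within this factor of the value.*

**Proof** Extend $G_N$ by an absorbing state *goal* and an action *collect*. Every action earns $1$ in *goal*, and there are no other rewards. The action *collect* sends *win* to *goal* and every other state of $G_N$ to *lose*. The number of states is $n=N+c_0+4$, and we use $p=2^{-b(n)}$.

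A policy that never collects has performance $0$. A policy that first collects after the word $u$ has performance $\mathrm{win}(u)$. By Lemma 4.3, the value is $1$ if $N$ halts, and lies in $(0,p^N]$ otherwise.

Put $c=c_0+5$, so that the factor equals $p^{-(N-1)}$. An approximation is at least $p^{N-1}$ if $N$ halts, and at most $p^N$ if not. It would decide halting for all sufficiently large $N$, which is impossible.

Now suppose we are given a program for a policy within this factor. The value is always positive, so the policy eventually collects. Running the program until then lets us calculate its performance exactly, and this approximates the value. □

Together with Theorem 3.3, this locates the first threshold.

**Corollary 4.5** *For POMDPs with non-negative rewards and transition probabilities in $\{0,\frac12,1\}$, the time-dependent and history-dependent values are computably approximable within $2^n$, but not within $2^{n-c}$. For $n$-bit probabilities, the corresponding factors are $2^{n^2}$ and $2^{n^2-cn}$.*

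## 5. Non-Approximability in Elementary Time

By Lemma 3.1, a test that has to be passed only once cannot create a gap beyond $2^{bn}$. To get further, we make the controller pass a series of exponentially many tests, and repeat that series forever.

The tests take a long time, so each successful series must be followed by a long period of rewards. Yet the controller must be unable to prolong this period indefinitely. The following process has both properties. It nests a device familiar from probabilistic Büchi automata, in which longer waiting makes a leak smaller (Baier, Größer, & Bertrand, 2012).

**Lemma 5.1** *For every $k\ge1$ one can construct an unobservable MDP $D_k$ with $2k+3$ states, $k+1$ actions, precision $1$ and rewards in $\{0,1\}$ such that*

1. *every policy has performance $0$, and*
2. *some finite word $W$ with $|W|\ge\mathrm{tow}(k)$ has expected total reward at least $|W|/18$.*

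The proof is in Appendix A.

**Theorem 5.2** *There is a constant $c$ such that approximating the value within $2^{2^n/n^c}$ is* TOWER*-hard under elementary-time reductions, even for unobservable MDPs with precision $1$ and rewards in $\{0,1\}$.*

**Proof** It is TOWER-complete to decide, given a Turing machine $X$ and a unary number $\tau$, whether $X$ halts on empty input within $\mathrm{tow}(\tau)$ steps (Schmitz, 2016). Let $X'$ simulate $X$ with a step counter and loop forever if the bound is exceeded. Put $N=N_{X'}$. Then $N$ halts exactly on the positive instances, and in that case the running time of $U$ is elementary in $|X|+\mathrm{tow}(\tau)$. Set
$$k=2(N+|X|+\tau)+k_0,\qquad m=2^k,\qquad K=2^{m-1},$$
where $k_0$ is a sufficiently large even constant.

*The process.* We use $G_N$ with $p=\frac12$, and $D_k$. The actions are those of $G_N$, those of $D_k$, the actions $d_0,\dots,d_m$, and two actions *open* and *reset*. There is a state *idle* and an absorbing state *dead*. Transitions not mentioned below leave the state unchanged. The only rewards are those of $D_k$.

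The initial state is the root of a complete binary tree of depth $\lceil\log_2(k+3)\rceil$. The action *reset* sends every state except *dead* to the root, and it overrides all rules below. Under the other actions, the process descends the tree by fair coin tosses. The leaves are identified with the starting states of $k+3$ *roles*, each role receiving at least one leaf. Thus each role has probability at least $\gamma=1/(2k+6)$.

- The *tester* begins in *start* and follows $G_N$. On $d_0$, *win* returns to *start*, and the other states of $G_N$ go to *idle*. On *open*, every state of $G_N$ goes to the initial state of $D_k$. From there the tester follows $D_k$ until an action not belonging to $D_k$ sends it to *idle*.

- The *counter* has states $\ell_1,\dots,\ell_m,\sigma$ and begins in $\ell_m$. On $d_i$ with $i\ge1$, each $\ell_j$ with $j<i$ goes to *dead*, $\ell_i$ goes to $\sigma$, and $\sigma$ goes to $\ell_i$ or stays, with probability $\frac12$ each. On $d_0$, $\sigma$ goes to *idle*. On *open*, every $\ell_j$ goes to *dead*.

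- The $k+1$ *monitors* enforce the rule that each $d_i$ with $i\ge1$ is followed immediately by $d_{i-1}$. There is one monitor for each bit position of the numbers $0,\dots,m$. After $d_i$ with $i\ge1$, it stores its bit of $i-1$. It goes to *dead* unless the next action is some $d_{i'}$ where $i'$ agrees in that bit. Three states per monitor suffice.

The counter is a fair-coin version of the binary countdown on sets of states known from nondeterministic automata (see, e.g., Ryzhikov, 2024).

There are $n=m+O(k)$ states and $m+k+9\le n$ actions. Since $2^k=m\le n$, we have $K/2\ge2^n/n^c$ for a constant $c$. The construction takes elementary time.

A *round* consists of the actions from the moment the leaves are reached until the next *reset*, if any. The division into rounds depends only on the policy. A round is *safe* if it sends no role to *dead* with positive probability. A *sweep* is a word $S_i=d_id_{i-1}\cdots d_0$.

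**Claim 1**

(a) *A round that is not safe leads to* dead *with probability at least $\gamma2^{-m^2}$.*

(b) *In a safe round, the first* open*, if any, is preceded by at least $K$ occurrences of $d_0$.*

(c) *There are $i_1,\dots,i_K$ such that the round $uS_{i_1}\,uS_{i_2}\cdots uS_{i_K}\ \textit{open}\ W$ is safe for all words $u$ of $G_N$ and $W$ of $D_k$.*

**Proof** If a round violates the monitors' rule, some monitor dies with certainty. Otherwise the actions $d_i$ occur in sweeps, of which only the last can be cut short by *reset*. Between sweeps the counter is never in $\sigma$.

The sweep $S_0$ does not affect the counter. For $i\ge1$, the sweep $S_i$ kills $\ell_j$ for $j<i$ and fixes $\ell_j$ for $j>i$. It sends $\ell_i$ to one of $\ell_{i-1},\dots,\ell_1,\textit{idle}$, each with probability at least $2^{-m}$. Every such random choice lowers the index, so a trajectory contains at most $m$ of them. Hence every possible trajectory of the counter has probability at least $2^{-m^2}$. This proves (a).

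Between sweeps, let $\nu$ be the sum of $2^{j-1}$ over the states $\ell_j$ that have positive probability. Initially $\nu=K$. A sweep $S_i$ that kills nothing either leaves $\nu$ unchanged or lowers it by exactly $1$. The latter happens when $i$ is the least index present. The action *open* kills nothing exactly when $\nu=0$. This proves (b), and always choosing the least index proves (c). □

*Negative instances.* We show that every policy has performance at most $2^{-K}$.

If the policy resets finitely often, then in the last round the process enters $D_k$ at most once, at the first *open*. Its performance is $0$ by Lemma 5.1(1).

If the policy has infinitely many rounds that are not safe, then by Claim 1(a) the probability of *dead* tends to $1$. Again the performance is $0$.

Otherwise, from some time on, all rounds are safe. By Claim 1(b), the tester enters $D_k$ in such a round only if it is in *win* at each of at least $K$ occurrences of $d_0$. Each attempt begins in *start*, so by Lemma 4.3 it succeeds with conditional probability at most $2^{-N}\le\frac12$. The expected reward of every sufficiently late step is therefore at most $2^{-K}$.

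*Positive instances.* Choose $u$ with $\mathrm{win}(u)\ge1-1/(2K)$ by Lemma 4.3, and choose $W$ by Lemma 5.1(2). Let the policy repeatedly descend the tree, play the round of Claim 1(c), and reset. The process never reaches *dead*. In each round it enters $D_k$ with probability at least $\gamma/2$.

The number of steps of a period outside $W$ is elementary in $N$, $K$ and the running time of $U$. All three are elementary in $\mathrm{tow}(k/2)$. This number is therefore at most $\mathrm{tow}(k/2+c')$ for an absolute constant $c'$. For $k_0\ge2c'$ it is at most $\mathrm{tow}(k)\le|W|$. The performance is then at least
$$\frac\gamma2\cdot\frac1{18}\cdot\frac12=\frac\gamma{72}>2^{-K/2},$$
where the last inequality holds for large $k_0$.

Thus an approximation within $2^{2^n/n^c}\le2^{K/2}$ exceeds $2^{-K}$ exactly on the positive instances. □

The negative instances still have positive value, as one sees by using any $u$ with $\mathrm{win}(u)>0$ in the periodic policy above. So the bound on positive values in Theorem 3.2 is nearly attained.

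**Corollary 5.3** *For infinitely many $n$, some unobservable MDP with $n$ states, precision $1$ and rewards in $\{0,1\}$ has $0<\mathrm{val}(M)\le2^{-2^n/n^c}$.*

Theorem 3.1 of Lusena et al. (2001) uses the fact that a positive finite-horizon or discounted value has a lower bound with polynomially many bits. Corollary 5.3 shows that this fact does not extend to average performance.

Finally, the thresholds limit what can be achieved with bounded memory.

**Corollary 5.4** *Consider unobservable MDPs with non-negative rewards and precision $b$. For large $n$, let $\mu_F(n)$ be the least number of memory states that suffices, on every such MDP with $n$ states, for a policy within $F(n)$ of the value. Then $\mu_F$ has no computable bound for $F=2^{b(n-c)}$, has a computable bound for $F=2^{bn}$, and has no elementary bound for $F=2^{2^n/n^c}$.*

**Proof** Given a bound on the memory, one can approximate the value by evaluating all policies within that bound. This takes elementary time if the bound is elementary. The first and third statements therefore follow from Theorems 4.4 and 5.2. For the second, run the algorithm of Theorem 3.3 on each of the finitely many MDPs with $n$ states. □

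## Appendix A. Proof of Lemma 5.1

The states of $D_k$ are the initial state $h$, the states $y_1,\dots,y_{k+1}$, and the states $z_0,\dots,z_k$. The actions are $e,a_1,\dots,a_k$. The transitions are as follows.

- In $h$, action $e$ earns $1$ and leads to $z_0$. This is the only reward.
- For $1\le j\le k$, action $a_j$ sends both $y_j$ and $z_j$ to $h$ or $z_j$, with probability $\frac12$ each.
- Every action sends $z_0$ to $y_1$. For $j\ge1$, every action other than $a_j$ sends $z_j$ to $y_{j+1}$.
- In all other cases the state is unchanged.

*Part 1.* Fix a policy. Let $F_j(T)$ be the expected number of transitions from $z_j$ to $y_{j+1}$ in the first $T$ steps. The expected reward is at most $F_0(T)+1$. Since $y_{k+1}$ is absorbing, $F_k(T)\le1$.

Let $1\le j\le k$ and $L\ge1$. Within the first $T$ steps, all but at most one of the arrivals in $y_j$ are followed by a departure. A departure happens during a maximal run of the action $a_j$, and each run contains at most one. At most $T/L$ runs are longer than $L$, and at most one run includes step $T$. After a departure in any other run, the process remains in $z_j$ to the end of the run with probability at least $2^{-L}$, and then moves to $y_{j+1}$. Therefore
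$$F_{j-1}(T)\ \le\ 2^LF_j(T)+T/L+2 .$$
As $L$ is arbitrary, $F_j(T)=o(T)$ implies $F_{j-1}(T)=o(T)$. Downward induction gives $F_0(T)=o(T)$.

*Part 2.* Let $L_1=8$ and $L_j=2^{L_{j-1}/2}$. By induction, $L_j\ge4\,\mathrm{tow}(j)$ and $L_{j+1}\ge2L_j$. Define
$$W_1=e\,a_1^{8},\qquad W_j=W_{j-1}^{L_j}\,a_j^{L_j}\quad(2\le j\le k).$$
In particular $|W_j|\ge L_j$.

We claim that $W_j$, started in $h$, ends in $h$ or $z_j$, and ends in $z_j$ with probability at most $2^{1-L_j}$. For $j=1$, the first two actions lead to $y_1$, and seven tosses follow. For $j\ge2$, suppose a copy of $W_{j-1}$ ends in $z_{j-1}$. The next action is $e$ or $a_j$, and it leads to $y_j$. The process waits there for the final run of $a_j$, in which it has at least $L_j-1$ chances to return to $h$. If no copy ends in $z_{j-1}$, the process ends in $h$. This proves the claim.

It follows that each copy of $W_{j-1}$ within $W_j$ begins in $h$ with probability at least
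$$1-L_j\,2^{1-L_{j-1}}=1-2/L_j .$$
Let $r_j$ be the expected reward of $W_j$ divided by its length. Then $r_1=1/9$. Since $|W_j|=L_j(|W_{j-1}|+1)$,
$$r_j\ \ge\ r_{j-1}\Bigl(1-\frac2{L_j}\Bigr)\Bigl(1-\frac1{L_{j-1}}\Bigr).$$
Finally,
$$\sum_{j\ge2}\Bigl(\frac2{L_j}+\frac1{L_{j-1}}\Bigr)=\frac18+3\sum_{j\ge2}\frac1{L_j}\le\frac12 .$$
Hence $r_k\ge1/18$, and $W=W_k$ is the required word. □
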